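# The cost of a latent growth variable in impulsive fish transport: asymptotic sufficiency of body weight and a sharp logarithmic rate

Claude

*Autonomous unpublished manuscript*

Running title: The cost of a latent growth variable

**Abstract**

Yoshioka et al. modeled the impulsive transport of fish whose growth rate is a latent Wright–Fisher diffusion. Their partial-information controls see only the current body weight and have no memory of individual fish. We study the gap between the optimal values under full and partial information when a fixed season contains $J$ equally spaced transport opportunities and weights are read exactly. For every bounded lower semicontinuous terminal utility, the gap tends to zero as $J\to\infty$, and one weight interval per opportunity suffices. If the utility is Lipschitz and the habitats share the latent dynamics, the gap is $O(1/\sqrt{\log J})$. This order is exact if, in addition, the utility is continuously differentiable, the initial density is positive and continuous, and the full-information free boundary has a reachable regular piece. We verify the last condition for the biomass utility in an explicit parameter range. For the original utility, the indicator of a weight range, we prove a lower bound of order $1/\log J$ under the same density assumption and explicit conditions on the range and the cost. The nearly optimal controls are Kakeya-type sets in the time–weight plane, which sort fish by a growth rate that is never measured.

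## 1. Introduction

### 1.1 Problem background

Whether a fish should be moved to another habitat depends on its size and on how fast it is growing. A manager can measure the size but usually not the growth rate. Yoshioka et al. [1] described this situation by a model in which the logarithmic body weight is the time integral of a latent diffusion. They posed two impulse control problems for the associated Fokker–Planck equations. In the full-information problem the transported fraction depends on both variables. In the partial-information problem it depends only on the weight.

For Ayu sweetfish and six transport opportunities, their computations gave similar populations in the two cases. The computed partial-information control selected at most one interval of weights at each opportunity. This leaves two questions. How much does the latent variable cost? Can more frequent intervention make up for it?

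Two weighings of the same fish in quick succession would reveal its growth rate, but the controls of [1] cannot compare weighings. Fish of equal weight must be treated alike at every opportunity. One might therefore expect a positive loss however many opportunities there are.

### 1.2 Mathematical background

Feedback on only some components of a diffusion goes back at least to Fleming [2]. Tottori and Kobayashi [3, 4] treat memory-limited control through a minimum principle for the Fokker–Planck equation and a forward–backward iteration. These works, like [1], concern the characterization and computation of controls within the restricted class. Under full information, the loss from allowing only discrete stopping dates decays like a power of their spacing; see Dupuis and Wang [5] for one-dimensional diffusions.

Our tools come from the geometry of projections. Davies [6] and Falconer [7] showed that the shadows of a planar set in different directions can be prescribed almost independently. The standard construction uses iterated Venetian blinds. Chang et al. [8] recently extended this qualitative theorem to general nonlinear projections. The logarithm in the planar Kakeya problem is due to Córdoba [9], with matching constructions by Keich [10]. Mattila [11] obtained logarithmic lower bounds for average projections from energy integrals. Babichenko et al. [12] connected Kakeya sets with a pursuit game. We know of no earlier use of these ideas to compare information structures in optimal stopping.

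### 1.3 Objective and contribution

Let $\Delta_J$ be the difference between the two optimal values with $J$ equally spaced opportunities. We prove the following.

- For every bounded lower semicontinuous utility, including that of [1], $\Delta_J\to0$. For Lipschitz utilities and common latent dynamics, $\Delta_J\le C/\sqrt{\log J}$ (**Theorem 1**).
- If the reward is regular, the initial density is positive and continuous, and the free boundary has a reachable regular piece, then $\Delta_J$ has exact order $1/\sqrt{\log J}$. Recording weights in classes of small width $\eta$ then costs at least a multiple of $1/\sqrt{\log(1/\eta)}$, relative to continuous full-information control (**Theorem 2**). **Proposition 2** verifies the boundary condition for increasing convex utilities in an explicit parameter range.
- For the utility of [1], with such a density and explicit conditions on the target range and the cost, $\Delta_J$ is at least a multiple of $1/\log J$ (**Proposition 1**). We do not determine the exact order for this discontinuous utility.

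The exponent $1/2$ has a simple origin. With $J$ opportunities one can build a sieve that catches the fish with chosen growth rates and only a fraction of order $1/\log J$ of the others. Using it $M$ times causes delays costing $1/M$ and unintended transport costing $M/\log J$. These balance at $M\approx\sqrt{\log J}$.

The cut-and-turn step in the sieve is the classical one of [6–8], and the slow sweep of slopes resembles [10]. We arrange these steps along a tree to obtain a bound that is uniform over all sets of slopes. The upper bound therefore needs no knowledge of the free boundary. The lower bound combines a second-moment argument in the spirit of [9, 11] with an estimate near the free boundary, which produces the square root.

## 2. Mathematical model

### 2.1 Stochastic growth dynamics

Let $W$ be the logarithmic body weight, and put $Y=1-Z$, where $Z$ is the latent variable of [1]. In habitat $H_i$, $i=1,2$,
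$$dW_t=r_iY_t\,dt,\qquad dY_t=-D_iY_t\,dt+\sigma_i\sqrt{Y_t(1-Y_t)}\,dB_t, \tag{1}$$
with $r_i,D_i,\sigma_i>0$. The mortality rate is $R_i\ge0$.

The equation for $Y$ has a unique strong solution in $[0,1]$, and solutions driven by the same Brownian motion remain ordered [13, Section 5.2]. Taking expectations gives
$$\mathbb E|Y_t-Y'_t|\le|Y_0-Y_0'|. \tag{2}$$
Unless stated otherwise, $X=(W,Y)$ follows the dynamics of $H_1$. Its initial law $\nu$ is a probability measure on $[0,\bar W]\times[0,1]$. We do not truncate the weight axis, as [1] does for computation.

### 2.2 Objective function

Fix $0<S<T$ and $0<U<1$. Transport is allowed at the times $t_j=jS/J$, $1\le j\le J$. Up to time $S$ the state remains in the compact set
$$\mathcal D=\{(t,w,y):0\le t\le S,\ 0\le w\le\bar W+r_1t,\ 0\le y\le1\}.$$
At time $t_j$ a fraction $u_j\in[0,U]$ of the fish is moved from $H_1$ to $H_2$. This fraction is a Borel function of $(w,y)$ under full information and of $w$ alone under partial information. A *window control* is one in which every $u_j$ is $U$ times the indicator of a possibly empty weight interval.

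Each transported fish costs $c>0$ and yields $g(W_T)$ if it is alive at time $T$. The utility in [1] is the indicator of an open interval. Fish initially in $H_2$ only add a constant and are ignored. Transport at time $t$ has the net benefit
$$G(t,w,y)=e^{-R_1t}\Big(e^{-R_2(T-t)}\,\mathbb E^{(2)}_{w,y}\,g(W_{T-t})-c\Big), \tag{3}$$
where $\mathbb E^{(2)}$ refers to the dynamics of $H_2$.

Let $\xi_1,\xi_2,\dots$ be independent uniform variables on $(0,1)$, independent of $X$. A control defines the transport time
$$\tau=\min\{t_j:\xi_j<u_j(X_{t_j})\},\qquad\min\emptyset=\infty .$$
Write $G_\tau=G(\tau,X_\tau)$ and $G_\infty=0$. The objective function of [1], per fish initially in $H_1$, is $-\mathbb EG_\tau$.

Let $\Phi_J^F$ and $\Phi_J^P$ be the suprema of $\mathbb EG_\tau$ under full and partial information. Let $\Phi$ be the supremum over all stopping times with values in $[0,S]\cup\{\infty\}$, where the filtration includes the $\xi_j$. Thus $\Phi$ is the value for a manager who follows every fish continuously. We have $\Phi_J^P\le\Phi_J^F\le\Phi$, and we set
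$$\Delta_J=\Phi_J^F-\Phi_J^P .$$

The following assumptions are used only where stated.

**(A1)** $G$ is continuous on $\mathcal D$ and $K$-Lipschitz in each of $w$ and $y$. There is a Borel function $f$ with $|f|\le K$ such that $G(t,X_t)-\int^tf(s,X_s)\,ds$ is a martingale from every starting point in $\mathcal D$.

**(A2)** $\nu$ has a density that is continuous and positive on $(0,\bar W)\times(0,1)$.

The letters $C$ and $\kappa$ denote large and small positive constants. They may change from line to line and never depend on $J$ or on the control. In Sections 3 and 4 we rescale $w$ so that $r_1=1$. Then $Y$ is the slope of $W$, and $W$ is $1$-Lipschitz.

### 2.3 Full-information case

**Lemma 1**

*(a) If $D_1=D_2$, $\sigma_1=\sigma_2$ and $g\in C^1$, then (A1) holds. The constant $K$ depends on $g$ only through bounds for $|g|$ and $|g'|$ on the attainable weights.*

*(b) Every control satisfies $\mathbb EG_\tau^+\le\Phi_J^F$.*

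*(c) Under (A1), $\Phi-\Phi_J^F\le CJ^{-1/4}$.*

**(Proof of Lemma 1)** (a) Transport does not affect $Y$. Hence $G(t,X_t)=\mathbb E[\Gamma_t\mid\mathcal F_t]$, where
$$\Gamma_t=e^{-R_1t-R_2(T-t)}g\Big(W_t+r_2\int_t^TY_s\,ds\Big)-ce^{-R_1t}.$$
The process $\Gamma$ has a bounded time derivative, and we can take
$$f(t,x)=\mathbb E[\Gamma_t'\mid X_t=x]. \tag{4}$$
Continuity and the Lipschitz bounds follow from (2) and (3).

(b) Dynamic programming gives $\Phi_J^F=\mathbb Ev_1(X_{t_1})$, where
$$v_j=q_j+U\big(G(t_j,\cdot)-q_j\big)^+,\qquad q_j=\mathbb E[v_{j+1}(X_{t_{j+1}})\mid X_{t_j}=\cdot\,],\qquad q_J=0 .$$
Since $q_j\ge0$, replacing $G$ by $G^+$ does not change the recursion. This proves (b). The recursion also shows that history-dependent fractions in $[0,U]$ cannot earn more than $\Phi_J^F$.

(c) By (A1), $|G(t+h,x)-G(t,x)|\le C\sqrt h$. Put $h=S/\sqrt J$ and take any stopping time. If it has not occurred before $S-h$, replace it by $S-h$ when $G_{S-h}>0$ and by $\infty$ otherwise. This loses at most
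$$\mathbb E\sup_{S-h\le t\le S}|G_t-G_{S-h}|\le C\sqrt h .$$
Now apply the fraction $U$ at every opportunity from the modified time onward. The mean delay, truncated at $S$, is at most $S/(JU)$. All attempts fail with probability at most $(1-U)^{\sqrt J}$. Since $|f|\le K$, the further loss is at most $C/J$. □

## 3. Partial-information case: upper bound

### 3.1 A sieve for slopes

Put $\pi_v(t,w)=w-vt$. The line $w=x+vt$ meets a set $E$ exactly when $x$ belongs to the *shadow* $\pi_v(E)$.

**Lemma 2** *There is an absolute constant $C_0$ with the following property. For every $n=8^p$, $p\in\mathbb N$, and every nonempty $A\subset[0,1]$, there is a union $E\subset[-1,1]\times[-2,2]$ of at most $e^{C_0n}$ segments such that*
$$\pi_v(E)\supset[-\tfrac12,\tfrac12]\quad(v\in A),\qquad|\pi_v(E)|\le\frac{C_0}{1+n\operatorname{dist}(v,A)}\quad(v\in[0,1]). \tag{5}$$

**(Proof of Lemma 2)** The *span* of a segment is the length of its projection on the $t$-axis. A segment of slope $\theta$ and span $\lambda$ has a shadow of length $\lambda|\theta-v|$, centered at the shadow of its midpoint.

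Let $I'$ be a closed interval and let $\theta,\theta'\notin I'$. A *move* from $\theta$ to $\theta'$ cuts each segment of slope $\theta$ into $q$ equal pieces. It replaces each piece by the segment of slope $\theta'$ with the same midpoint and with span multiplied by
$$\Lambda=\max_{v\in I'}\frac{|\theta-v|}{|\theta'-v|}.$$
For every $v\in I'$ the new shadow contains the old one. The total span is multiplied by $\Lambda$.

*Construction.* Consider the tree of closed $8$-adic subintervals of $[0,1]$ that meet $A$, down to level $p$. Write $3I$ for the concentric triple of $I$. To each node $I$ we attach a family of segments whose common slope is an endpoint of $3I$. The root receives the segment of slope $2$ and span $1$ centered at the origin.

Let $I$ have level $\ell<p$, and let $I'$ be a child of $I$. The set $3I\setminus3I'$ consists of two intervals, each of length at most $2|I|$. The family of $I'$ is obtained from a copy of the family of $I$ by the following moves, all relative to $I'$.

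1. Sweep the slope from the current endpoint of $3I$ to the endpoint of $3I'$ on the same side, in $n2^{-\ell}$ equal steps with $q=32$.
2. Jump to the other endpoint of $3I$ in one move with $q=n^2$.
3. Sweep to the other endpoint of $3I'$ in $n2^{-\ell}$ equal steps with $q=32$.

Let $E$ be the union of the families of the leaves. Every $v\in A$ lies in all the intervals of some branch, and the shadow of the root segment contains $[-\frac12,\frac12]$. This proves the first part of (5). A branch involves at most $4n$ sweep moves and $p$ jumps. Hence there are at most $n\,32^{4n}n^{2p}\le e^{C_0n}$ segments.

*Spans.* During a sweep, the maximum defining $\Lambda$ is attained at the nearer endpoint of $I'$. The factors therefore exceed $1$ and telescope. Their product in the first sweep is at most $2|I|/|I'|=16$.

Let $d'\in[|I|,2|I|]$ be the distance from $I'$ to the slope reached by the jump. The jump has the factor $2|I'|/d'\le\frac14$. The product in the second sweep is $d'/|I'|\le16$. By induction, the total span is at most $32^{\ell+1}$ throughout the passage from $I$ to $I'$. Each sweep move at least halves the span of an individual segment, and each jump divides it by at least $n^2$.

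The midpoint of every segment lies on its predecessor, and all slopes lie in $[-1,2]$. Summing the spans along a line of descent gives $E\subset[-1,1]\times[-2,2]$.

*Shadows.* Let $d=\operatorname{dist}(v,A)$. Since $|\pi_v(E)|\le6$, we may assume $d>2/n$. Then $v\notin3I$ for every leaf $I$. So every branch contains a parent $I$ and a child $I'$ with $v\in3I\setminus3I'$.

Fix such a pair, with $I$ of level $\ell$. Its sweep steps, and all later ones, have size at most $s=2\cdot4^{-\ell}/n$. Note that $s\ge n^{-2}$. Some sweep move between $I$ and $I'$ produces a slope $\theta_0$ with $|\theta_0-v|\le s$.

Follow a line of descent from a segment produced by that move, with spans $\lambda_0,\lambda_1,\dots$ and slopes $\theta_0,\theta_1,\dots$. Before the next jump, $|\theta_i-v|\le(i+1)s$. From that jump on, $|\theta_i-v|\le3$ and the spans carry an extra factor $n^{-2}$. Thus
$$\sum_i\lambda_i|\theta_i-v|\le\lambda_0\sum_{i\ge0}2^{-i}\big((i+1)s+3n^{-2}\big)\le10s\lambda_0 .$$
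The shadows of all descendants of this segment therefore lie in one interval of length $10s\lambda_0$. Summing over the segments produced by the move, the leaves below $I'$ have a combined shadow of measure at most $10s\,32^{\ell+1}=640\cdot8^\ell/n$.

At each level there are at most $32$ such pairs $(I,I')$. There are none unless $d\le2\cdot8^{-\ell}$, because $I$ meets $A$. Summing over $\ell$ gives $|\pi_v(E)|\le C/(nd)$. □

### 3.2 Transporting strategy

**Theorem 1** *Let the initial law $\nu$ be arbitrary.*

*(a) Assume (A1), or assume that $D_1=D_2$, $\sigma_1=\sigma_2$ and $g$ is Lipschitz. For every $J\ge2$ there is a window control with*
$$\mathbb EG_\tau\ge\Phi-\frac C{\sqrt{\log J}} .$$
*In particular, $\Delta_J\le C/\sqrt{\log J}$.*

*(b) For arbitrary habitat parameters and every bounded lower semicontinuous $g$, we have $\Phi_J^P\to\Phi$ and $\Delta_J\to0$. Window controls suffice here as well.*

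**(Proof of Theorem 1)** Steps 1–4 apply to any function $G$ satisfying (A1), whether or not it has the form (3). We may assume that $J$ is large. For a large $n=8^p$, set
$$M=\lceil\sqrt n\rceil,\qquad s_k=kS/M,\qquad\gamma=n^{-1}e^{-C_0n},\qquad\rho=\gamma^4 .$$

*Step 1: a problem with $M$ dates.* Put $V_{M+1}=0$. For $k\le M$ define
$$V_k=\max\big\{G(s_k,\cdot),\ \mathbb E[V_{k+1}(X_{s_{k+1}})\mid X_{s_k}=\cdot\,]\big\},\qquad F_k=V_k-G(s_k,\cdot)\ge0 .$$
Rounding stopping times up to these dates gives $\mathbb EV_1(X_{s_1})\ge\Phi-KS/M$. By (2) and backward induction, $V_k$ has Lipschitz constants $K$ in $w$ and $K(1+S-s_k)$ in $y$. So the $F_k$ are uniformly Lipschitz.

Let $\tau^*$ be the first $s_k$ with $F_k(X_{s_k})=0$, or $\infty$ if there is none. We identify $\infty$ with the index $M+1$. The sequence $V_k(X_{s_k})$ is a martingale up to $\tau^*$. Optional stopping at $\tau'\wedge\tau^*$ shows that every stopping time $\tau'$ with values in $\{s_1,\dots,s_M,\infty\}$ satisfies
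$$\mathbb EG_{\tau'}\ge\Phi-\frac{KS}M-C\,\mathbb P(\tau'>\tau^*)-\sum_{k=1}^M\mathbb E[F_k(X_{s_k});\tau'=s_k]. \tag{6}$$

*Step 2: the control.* For $m\in\mathbb Z$ let
$$A_{k,m}=\{y:F_k(w,y)=0\text{ for some }w\text{ with }|w-m\rho|\le4\rho\}.$$
Let $E_{k,m}$ be the set that Lemma 2 provides for $A_{k,m}$, or the empty set if $A_{k,m}$ is empty. Choose a shift $\chi$ uniformly in $[0,1]$, independently of everything else. The *sieve* $(k,m)$ is the set
$$\big(s_k-2\rho,\ (m+\chi)\rho\big)+\rho E_{k,m}.$$

Tile the plane by squares of side $\gamma\rho$. Mark the squares within distance $\gamma\rho$ of a sieve, using the maximum norm. The squares marked by a sieve $(k,m)$ lie over the time interval $[s_k-4\rho,s_k]$, and these intervals are disjoint for different $k$.

A column of the tiling contains at most $C/(\gamma\rho)$ marked squares. If $J\ge Cn/(\gamma\rho)^2$, we can assign to each marked square $n$ opportunities of its own within its column. This condition holds when $J\ge e^{C_1n}$ for a suitable $C_1$. We take the largest such $n=8^p$, so that $n\ge\kappa\log J$.

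At an assigned opportunity, let $u_j=U$ on the weight interval of the square, enlarged by $\gamma\rho$ on each side. Let $u_j=0$ at all other weights and opportunities. For each $\chi$ this is a window control. If the graph of $W$ meets a marked square, the fish lies in the window at all $n$ opportunities of that square.

Let $\tau$ be the transport time, and let $\tau'$ be $\tau$ rounded up to the next date $s_k$. By (A1), $\mathbb EG_\tau\ge\mathbb EG_{\tau'}-4K\rho$.

*Step 3: the intended fish are caught.* Let $\mathcal G$ be the event that $|Y_t-Y_{s_k}|\le\gamma/4$ on $[s_k-4\rho,s_k]$ for every $k$. Doob's inequality gives
$$\mathbb P(\mathcal G^c)\le CM\rho/\gamma^2\le C/n .$$
On $\mathcal G$, the graph of $W$ over that interval stays within $\gamma\rho$ of its tangent at $s_k$. In the coordinates of $E_{k,m}$, this tangent has slope $v=Y_{s_k}$ and intercept
$$x=W_{s_k}/\rho-2v-m-\chi .$$

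Suppose that $\mathcal G$ holds and $\tau^*=s_k$. Choose $m$ with $|x|\le\frac12$. Then $|W_{s_k}-m\rho|\le4\rho$, so $v\in A_{k,m}$. By (5) the tangent meets the sieve $(k,m)$, and so the graph of $W$ meets a marked square. Hence
$$\mathbb P(\tau'>\tau^*)\le\mathbb P(\mathcal G^c)+(1-U)^n\le C/n .$$

*Step 4: other fish cost little.* Suppose that $\mathcal G$ holds and $\tau'=s_k$. Then $(\tau,W_\tau)$ is within $3\gamma\rho$ of some sieve $(k,m)$, and the tangent passes within $4\gamma\rho$ of that sieve. So $x$ is within $8\gamma$ of $\pi_v(E_{k,m})$. This forces $|x|\le4$ and $|W_{s_k}-m\rho|\le7\rho$. At most $15$ values of $m$ satisfy the last condition, which does not involve $\chi$.

Fix the path and one such $m$, and put $d=\operatorname{dist}(v,A_{k,m})$. By (5), the shifts for which $x$ is within $8\gamma$ of the shadow have measure at most
$$\frac{C_0}{1+nd}+16\gamma e^{C_0n}=\frac{C_0}{1+nd}+\frac{16}n .$$
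The Lipschitz bound gives $F_k(X_{s_k})\le C(d+\rho)$. The product of these two bounds is at most $C/n$. The sum in (6) is therefore at most $CM/n+C\,\mathbb P(\mathcal G^c)$.

On average over $\chi$, we obtain
$$\Phi-\mathbb EG_\tau\le C\Big(\frac1M+\frac Mn\Big)\le\frac C{\sqrt{\log J}} .$$
Some fixed shift does at least as well as the average.

*Step 5: approximation.* A Lipschitz utility is a uniform limit of $C^1$ utilities with the same Lipschitz bound. Lemma 1(a) then completes the proof of (a).

If $g$ is continuous, then $G$ is continuous on $\mathcal D$ by (2). It is thus a uniform limit of polynomials, which satisfy (A1) by Itô's formula. This proves (b) for continuous $g$. A bounded lower semicontinuous $g$ is the increasing limit of continuous functions $g_i$. We have $\liminf_J\Phi_J^P(g)\ge\Phi(g_i)$ for each $i$, already with window controls. Finally, $\Phi(g_i)\uparrow\Phi(g)$ by monotone convergence. □

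***Remark 1*** Suppose that the habitats are identical and $g\in C^1$. Then (4) gives $f\ge0$, so $\Phi=\mathbb EG_S^+$. The proof with $M=1$ has no error from the choice of dates and gives $\Delta_J\le C/\log J$. A lower bound of order $1/\sqrt{\log J}$ therefore needs an assumption that makes the timing of transport matter.

## 4. Partial-information case: lower bound

Throughout this section we assume (A2).

### 4.1 Tubes of growth paths

While $Y\in(0,1)$, write $Y=\psi(\beta)$ with $\psi(\beta)=\sin^2(\sigma_1\beta/2)$ and $0<\beta<\pi/\sigma_1$. Itô's formula gives $d\beta=\varphi'(\beta)\,dt+dB$ for a function $\varphi$ that is smooth on this open interval.

A *core* with horizon $\bar t\le S$ is a path $(\bar w_t,\bar y_t)_{t\le\bar t}$ such that $\bar y$ is continuous with values in $(0,1)$, $\bar w_0\in(0,\bar W)$, and $\bar w'=\bar y$. The *tube* of radius $a$ around it is the event
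$$\{|W_0-\bar w_0|<a,\ \ |\beta_t-\psi^{-1}(\bar y_t)|<a\text{ for all }t\le\bar t\}.$$
We always take $a$ so small that the tube confines $W_0$ and $Y$ to compact subsets of $(0,\bar W)$ and $(0,1)$.

Let $\mathbb Q$ be the $\sigma$-finite measure under which $(W_0,\beta_0)$ is distributed as Lebesgue measure on $\mathbb R^2$, the process $\beta-\beta_0$ is an independent Brownian motion, and $W'=\psi(\beta)$.

**Lemma 3** *Let $\mathcal B$ be a tube as above, and let $0\le s<t\le\bar t$. The following hold with constants depending only on the tube and the model.*

*(a) $\kappa\mathbb Q\le\mathbb P\le C\mathbb Q$ on subsets of $\mathcal B$ determined by the path up to $\bar t$. In particular, $\mathbb P(\mathcal B)>0$.*

*(b) $\mathbb P(\mathcal B,W_t\in dw)$ has a density that is at most $C$ everywhere and at least $\kappa$ for $|w-\bar w_t|\le a/2$. This also holds at $t=0$.*

*(c) $\mathbb P(\mathcal B,W_s\in dw,W_t\in dw')$ has a density that is at most $C/(t-s)$ and vanishes for $|w'-w|>t-s$.*

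**(Proof of Lemma 3)** By Girsanov's theorem and Itô's formula, the density $d\mathbb P/d\mathbb Q$ on $\mathcal B$ is the density of $(W_0,\beta_0)$ multiplied by
$$\exp\Big(\varphi(\beta_{\bar t})-\varphi(\beta_0)-\tfrac12\int_0^{\bar t}(\varphi''+\varphi'^2)(\beta_u)\,du\Big).$$
Both factors are bounded above and away from zero. This proves (a), and it suffices to prove (b) and (c) for $\mathbb Q$.

Given $\beta$, the variable $W_t$ has density $1$ on the interval of radius $a$ centered at $\bar w_0+\int_0^t\psi(\beta_u)\,du$. On a set of paths $\beta$ of positive measure, this center is closer than $a/2$ to $\bar w_t$ for all $t$. This proves (b).

Now fix the increments $\beta-\beta_0$. The tube restricts $(W_0,\beta_0)$ to a rectangle, on which
$$\frac{\partial(W_t-W_s)}{\partial\beta_0}=\int_s^t\psi'(\beta_u)\,du\ge\kappa(t-s).$$
The difference $W_t-W_s$ does not depend on $W_0$. So the map $(W_0,\beta_0)\mapsto(W_s,W_t)$ is injective on the rectangle and has Jacobian at least $\kappa(t-s)$. This gives the bound in (c). The support statement holds because $W$ is $1$-Lipschitz. □

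### 4.2 Unintended transport

Suppose that every $u_j$ is constant on each weight class $[k\eta,(k+1)\eta)$, $k\in\mathbb Z$. We allow $\eta=0$, which means no restriction. We then say that the partial-information control has *resolution*
$$\delta=\max\{S/J,\eta\}.$$
The next lemma shows that a control which transports fish from one tube must also transport fish from any other tube passing through the same weights.

**Lemma 4** *Let $\mathcal B$ be a tube with core $(\bar w,\bar y)$, radius $a$ and horizon $\bar t$. Let $\mathcal T$ be a tube with horizon $\hat t\le\bar t$. Consider a partial-information control of resolution $\delta\le a/4$, and an event $\mathcal A\subset\mathcal T$ on which $\tau\le\hat t$ and $|W_\tau-\bar w_\tau|\le a/4$. Put*
$$\alpha(\rho)=\frac1\rho\sup_{0\le t\le\hat t,\ w\in\mathbb R}\mathbb P(\mathcal A,\ |\tau-t|\le\rho,\ |W_\tau-w|\le\rho).$$
*Then $\alpha\le C$, and*
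$$\mathbb P(\mathcal B,\tau\le\bar t)\ge\frac{\kappa\,\mathbb P(\mathcal A)}{1+\sum_{k\ge0,\ 2^k\delta\le S}\alpha(3\cdot2^k\delta)} . \tag{7}$$
*The constants depend only on the two tubes and the model.*

**(Proof of Lemma 4)** The event in the definition of $\alpha$ implies $|W_t-w|\le2\rho$. Lemma 3(b), applied to $\mathcal T$, gives $\alpha\le C$.

Let $m_j$ be the density of $\mathbb P(\mathcal A,\tau=t_j,W_{t_j}\in dw)$, averaged over the weight classes if $\eta>0$. Then $\sum_j\int m_j=\mathbb P(\mathcal A)$. Since $\tau=t_j$ requires $\xi_j<u_j(W_{t_j})$, Lemma 3(b) gives $m_j\le Cu_j$. With the convention $0/0=0$, define
$$\Psi=\mathbf 1_{\mathcal B}\sum_j\frac{m_j}{u_j}(W_{t_j})\,\mathbf 1\{\xi_j<u_j(W_{t_j})\}.$$
If $\Psi>0$, then $\mathcal B$ occurs and $\tau\le\bar t$. This is where we use that the control does not see $Y$.

Lemma 3(b), applied to $\mathcal B$, gives $\kappa\mathbb P(\mathcal A)\le\mathbb E\Psi\le C\mathbb P(\mathcal A)$. By independence of the $\xi_j$,
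$$\mathbb E\Psi^2\le C\,\mathbb E\Psi+2\sum_{i<j}\mathbb E\big[\mathbf 1_{\mathcal B}\,m_i(W_{t_i})\,m_j(W_{t_j})\big].$$

Pairs with $t_j-t_i<\delta$ occur only if $\delta=\eta$. The class of $W_{t_j}$ then lies within $2\eta$ of $W_{t_i}$. For fixed $i$, the sum of $m_j(W_{t_j})$ over these $j$ is therefore at most $2\alpha(2\eta)\le C$. These pairs contribute at most $C\mathbb P(\mathcal A)$.

Let $\rho=2^k\delta$. By Lemma 3(c), the pairs with $\rho\le t_j-t_i<2\rho$ contribute at most
$$\frac C\rho\sum_i\int m_i(w)\sum_{j:\,|t_j-t_i|<2\rho}\ \int_{|w'-w|\le2\rho}m_j(w')\,dw'\,dw\le C\,\mathbb P(\mathcal A)\,\alpha(3\rho).$$
Now (7) follows from $\mathbb P(\Psi>0)\ge(\mathbb E\Psi)^2/\mathbb E\Psi^2$. □

### 4.3 The sharp rate

Assume (A1). Let $V(t,w,y)$ be the value of the continuous-time problem started at $(t,w,y)$, and put $F=V-G\ge0$. We use the following standard facts for a Feller process with a bounded continuous reward [14, Chapter I]. The function $V$ is continuous, and $V(t,X_t)$ is a supermartingale with initial mean $\Phi$. It is optimal to stop when $F$ first vanishes.

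**Definition 1** The problem has a *regular boundary* if there are a point $(t_0,w_0)$ with $0<t_0<S$, a neighborhood $\mathcal N$ of it, an interval $[y_-,y_+]\subset(0,1)$, a Lipschitz function $b:\mathcal N\to(y_-,y_+)$, and $\kappa>0$ with the following properties.

**(R1)** In $\mathcal N\times[y_-,y_+]$, we have $F\ge\kappa(y-b)^2$ on one side of the graph $y=b(t,w)$. On the other side, $F=0$ and $f\le-\kappa$.

**(R2)** $F>0$ along some core with horizon $t_0$ that satisfies $\bar w_{t_0}=w_0$ and $\bar y_{t_0}\in(y_-,y_+)$.

Thus one small piece of the free boundary must be a nondegenerate threshold in the latent variable, and optimally managed fish must be able to reach it.

**Theorem 2** *Assume (A1), (A2) and a regular boundary. Every partial-information control of sufficiently small resolution $\delta$ satisfies*
$$\Phi-\mathbb EG_\tau\ge\frac\kappa{\sqrt{\log(1/\delta)}} . \tag{8}$$
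*Consequently, for all large $J$,*
$$\frac\kappa{\sqrt{\log J}}\le\Delta_J\le\frac C{\sqrt{\log J}} . \tag{9}$$

**(Proof of Theorem 2)** Estimate (9) follows from (8) with $\eta=0$, Lemma 1(c) and Theorem 1. To prove (8), we assume that $F$ vanishes above the graph. The other case follows by reversing signs. Let $\varepsilon>0$ be any upper bound for $\Phi-\mathbb EG_\tau$. We may assume that $\varepsilon$ is small.

Let $\Xi$ be the increasing process in the Doob–Meyer decomposition of $V(t,X_t)$. Since $V\ge0$, optional stopping gives
$$\mathbb E[F(\tau,X_\tau);\tau\le S]+\mathbb E\,\Xi_{\tau\wedge S}\le\varepsilon . \tag{10}$$
While the state is in an open set on which $V=G$, uniqueness of the semimartingale decomposition gives $d\Xi=-f\,dt$.

*Step 1: two tubes.* Extend the core in (R2), with constant $\bar y$, to a horizon $\bar t$ slightly beyond $t_0$. Let $\mathcal B$ be a tube around it, of radius $a$, along which $F\ge\kappa$.

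Next fix a small $h_0>0$ with $t_0+3h_0\le\bar t$. Take a second core that agrees with the first until $t_0+h_0$. It then rises to a level in $(b(t_0,w_0),y_+)$ by time $t_0+2h_0$ and stays there until $t_0+3h_0$. On a thin tube $\mathcal T$ around this core:

- $F(t,X_t)\ge\kappa$ for $t\le t_0+h_0$;
- during $[t_0,t_0+3h_0]$, the state lies in $\mathcal N\times(y_-,y_+)$ and $|W_t-\bar w_t|\le a/4$, where $\bar w$ belongs to the first core;
- $Y>b$ at time $t_0+2h_0$.

Extend $b$ to a Lipschitz function from $\mathbb R^2$ to $[y_-,y_+]$. Put
$$\zeta_t=\beta_t-\psi^{-1}(b(t,W_t)),\qquad\tau^*=\inf\{t\ge t_0:\zeta_t=0\}\wedge S .$$
On $\mathcal T$ we have $t_0+h_0<\tau^*<t_0+2h_0$. Also, $\zeta-B$ is $L$-Lipschitz in time on $\mathcal T$, for a constant $L$.

*Step 2: transport occurs close to $\tau^*$.* Let $\lambda\in(0,1)$ be a constant to be chosen, and put $h=\varepsilon/\lambda^3$. For small $\varepsilon$ we have $8h\le h_0$ and $L\sqrt h\le\lambda$.

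Suppose that $\mathcal T$ occurs and $\tau<\tau^*-h$. By Step 1 and (R1), either $F(\tau,X_\tau)\ge\kappa\lambda^2h$, or else $\tau\ge t_0$ and $\zeta_\tau\ge-\lambda\sqrt h$. The first case has probability at most $C\lambda$ by (10). In the second case $\zeta$ stays negative on $[\tau,\tau+h]$, so
$$\max_{0\le s\le h}(B_{\tau+s}-B_\tau)\le\lambda\sqrt h+Lh\le2\lambda\sqrt h .$$
By the strong Markov property and the reflection principle, this has probability at most $2\lambda$.

Suppose instead that $\mathcal T$ occurs and $\tau>\tau^*+h$. Since $L\le1/\sqrt h$, condition (R1) gives
$$\Xi_{\tau\wedge S}\ge\kappa\,\big|\{s\in[0,h]:B_{\tau^*+s}-B_{\tau^*}>s/\sqrt h\}\big|=:\kappa h\Theta .$$
By Brownian scaling, $\Theta$ has the law of $|\{s\in[0,1]:B_s>s\}|$, which is almost surely positive. By (10), this case has probability at most $\mathbb P(\Theta\le\lambda)+C\lambda^2$.

We can therefore fix $\lambda$ so that the event
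$$\mathcal A=\mathcal T\cap\{|\tau-\tau^*|\le h\}$$
has probability at least $\mathbb P(\mathcal T)/2$. It satisfies the hypotheses of Lemma 4.

*Step 3: $\alpha(\rho)\le Ch$ for $\rho\le h$.* Fix $(t,w)$ and put $t'=t-2h$. Suppose that $\mathcal A$ occurs, $|\tau-t|\le\rho$ and $|W_\tau-w|\le\rho$. Then $|\tau^*-t|\le2h$, so $t'-h_0/2\ge t_0$, and
$$|W_t-w|\le2\rho,\qquad\zeta\le0\text{ on }[t'-h_0/2,t'],\qquad\zeta\text{ has a zero in }[t',t'+4h]. \tag{11}$$
By Lemma 3(a), it suffices to bound the $\mathbb Q$-measure of (11).

Put $x=\beta_{t'}-\psi^{-1}(b(t,w))$. Given the increments of $\beta$, the map $(W_0,\beta_0)\mapsto(W_t,x)$ preserves Lebesgue measure. The first condition in (11) and the Lipschitz bounds imply
$$|\zeta_s-x-(\beta_s-\beta_{t'})|\le L'|s-t'|+Ch$$
for a constant $L'$. The other two conditions therefore give $-M_1-Ch\le x\le-M_2+Ch$, where
$$M_1=\max_{0\le s\le4h}(\beta_{t'+s}-\beta_{t'}),\qquad M_2=\max_{0\le s\le h_0/2}(\beta_{t'-s}-\beta_{t'}-L's).$$

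These variables are independent functions of the Brownian increments. The second is the maximum of a Brownian motion with constant drift over a fixed interval. Its explicit law gives $\mathbb P(M_2\le z)\le Cz$ for $z\ge0$. Taking expectations over the increments, the $\mathbb Q$-measure of (11) is at most
$$4\rho\,\mathbb E(M_1+Ch-M_2)^+\le C\rho\,\mathbb E(M_1+Ch)^2\le C\rho h .$$

*Step 4: conclusion.* In (7), use $\alpha\le Ch$ on scales up to $h$ and $\alpha\le C$ on larger scales. Since $F\ge\kappa$ along $\mathcal B$, (10) gives
$$\varepsilon\ge\kappa\,\mathbb P(\mathcal B,\tau\le\bar t)\ge\frac\kappa{h\log(1/\delta)+\log(1/h)} .$$
As $h$ is a fixed multiple of $\varepsilon$, it follows that $\varepsilon^2\log(1/\delta)+\varepsilon\log(1/\varepsilon)\ge\kappa$. For small $\varepsilon$ the second term is at most $\kappa/2$. This proves (8). □

***Remark 2*** A control with $J$ opportunities is also a control with $kJ$ opportunities for every $k\in\mathbb N$. So for small $\eta>0$, (8) gives $\Phi-\mathbb EG_\tau\ge\kappa/\sqrt{\log(1/\eta)}$ for every control that uses classes of width $\eta$, whatever the value of $J$.

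### 4.4 A target range of weights

The utility of [1] is discontinuous. Lemma 4 still applies to it, without (A1) or any assumption on the free boundary.

**Proposition 1** *Assume (A2). Let $g$ be the indicator of $(w_-,w_+)$, where $0<w_-\le\bar W$ and $w_-<w_+$. Let $0<c<e^{-R_2(T-S)}$. Then $\Delta_J\to0$, but $\Delta_J\ge\kappa/\log J$ for all large $J$.*

**(Proof of Proposition 1)** The convergence is Theorem 1(b).

A fish transported with $Y=y>0$ gains an almost surely positive amount of weight by time $T$, with mean at most $r_2Ty$. Choose $y_0\in(0,1)$ small, and then choose $w_0\in(0,w_-)$ close to $w_-$. A fish transported at $(S,w_0,y_0)$ then ends in the target range with probability greater than $ce^{R_2(T-S)}$. By lower semicontinuity, $G(S,\cdot)\ge\kappa$ near $(w_0,y_0)$.

Markov's inequality also provides a small $y_1\in(0,w_0/S)$ such that $G\le-\kappa$ whenever $y\le2y_1$ and $w\le(w_0+w_-)/2$.

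Let $\mathcal B$ be a thin tube, of radius $a$, around the core with $\bar y\equiv y_1$ and $\bar w_S=w_0$. Then $G\le-\kappa$ along $\mathcal B$. Let $\mathcal T$ be a thin tube around a core that agrees with the first until $S-h_0$ and reaches the level $y_0$ at time $S$. If $h_0$ is small, then on $\mathcal T$ we have $G\le-\kappa$ until $S-h_0$, $G_S\ge\kappa$, and $|W-\bar w|\le a/4$ throughout.

Take a control with $\mathbb EG_\tau\ge\Phi_J^P-1/J$. A manager with continuous information can cancel the unprofitable transports and add the profitable ones at time $S$. Hence
$$\Phi-\mathbb EG_\tau\ge\mathbb EG_\tau^-+\mathbb E[G_S^+;\tau=\infty]\ge\kappa\,\mathbb P(\mathcal T,\ \tau\notin[S-h_0,S]).$$
The left side tends to zero by Theorem 1(b). So $\mathcal A=\mathcal T\cap\{S-h_0\le\tau\le S\}$ has probability at least $\mathbb P(\mathcal T)/2$ for large $J$. Lemma 1(b) and Lemma 4, with $\alpha\le C$, give
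$$\Delta_J+\frac1J\ge\mathbb EG_\tau^-\ge\kappa\,\mathbb P(\mathcal B,\tau\le S)\ge\frac\kappa{\log J} . \qquad □$$

## 5. Application

### 5.1 Convex utilities

We now verify Definition 1 when fish are moved to a habitat with faster growth. The main example is the biomass utility $g(w)=e^w$.

**Proposition 2** *Let $D_1=D_2$, $\sigma_1=\sigma_2$, $R_1=R_2=R>0$ and $r_1<r_2$. Let $g\in C^2([0,\infty))$ be convex, with $g(0)>0$ and $g'(0)>0$. If*
$$0<c<e^{-R(T-S)}\min\Big\{g(0),\ \frac{(r_2-r_1)g'(0)}R\Big\}, \tag{12}$$
*then (A1) holds and the problem has a regular boundary. Under (A2), estimates (8) and (9) therefore hold.*

**(Proof of Proposition 2)** Lemma 1(a) gives (A1), and (4) becomes
$$f(t,w,y)=cRe^{-Rt}-e^{-RT}(r_2-r_1)\,y\;\mathbb E_y\,g'\Big(w+r_2\int_0^{T-t}Y_s\,ds\Big).$$
This function is Lipschitz on $\mathcal D$ by (2). The ordering of solutions and the convexity of $g$ give
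$$f(t,w',y')-f(t,w,y)\ge\kappa(y-y')\qquad(w'\le w,\ y'\le y). \tag{13}$$
By (12), $G(S,\cdot)>0$. Hence
$$F(t,w,y)=\sup_{\vartheta\le S-t}\mathbb E_{w,y}\int_0^\vartheta f(t+s,X_s)\,ds, \tag{14}$$
where $\vartheta$ ranges over stopping times. In particular, $F$ is nonincreasing in $y$.

Let $\vartheta_0$ be the exit time of $Y$ from an interval whose endpoints are a fixed distance or more from $y$. Itô's formula for $(Y-y)^2$ shows that every stopping time $\vartheta\le S$ satisfies
$$\mathbb P(\vartheta_0<\vartheta)\le C\,\mathbb E(\vartheta\wedge\vartheta_0),\qquad\text{and hence}\qquad\mathbb E\vartheta\le C\,\mathbb E(\vartheta\wedge\vartheta_0). \tag{15}$$

*Step 1: an interior threshold.* Choose $y_->0$ so that $f>0$ for $y\le2y_-$. Then $F>0$ there whenever $t<S$.

By (12), there is $y_1<1$ such that $f\le-\kappa$ for $y$ near $y_1$ and $t$ near $S$. Start from $y_1$ and let $\vartheta_0$ be the exit time from this neighborhood. By (15), the expectation in (14) is at most
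$$\big(-\kappa+C(S-t)\big)\,\mathbb E(\vartheta\wedge\vartheta_0).$$
So $F(t,w,y_1)=0$ for all $t$ in a left neighborhood of $S$.

Fix $t_0<S$ inside that neighborhood and $y_+\in(y_1,1)$. Put $w_0=\bar W/2+2r_1y_-t_0$. Let $\mathcal N$ be a small disc around $(t_0,w_0)$ on which $S-t\ge\kappa$. On $\mathcal N$ define
$$b(t,w)=\min\{y:F(t,w,y)=0\}\in(2y_-,y_1].$$
The core with $\bar w_0=\bar W/2$ and $\bar y\equiv2y_-$ verifies (R2).

*Step 2: $b$ is Lipschitz.* Let $(t,w)\in\mathcal N$ and $y\in[y_-,y_+]$, and let $\vartheta$ be the first optimal time in (14). Run a second solution $Y'$ from $y-z$, for small $z>0$, with the same Brownian motion. Let $\vartheta_0$ be the exit time of $Y$ from $[y_-/2,(1+y_+)/2]$.

In the coordinate $\beta$ the noise cancels in the difference of the two solutions, and the drift is locally Lipschitz. Gronwall's inequality gives $\kappa z\le Y-Y'\le Cz$ up to $\vartheta_0\wedge S$. The solutions remain ordered afterwards. By (13) and (15), using $\vartheta$ from $(t,w,y-z)$ earns at least $F(t,w,y)+\kappa z\,\mathbb E\vartheta$.

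Now replace $(t,w)$ by $(t',w')\in\mathcal N$ and $\vartheta$ by $\vartheta\wedge(S-t')$. Put $d=|t-t'|+|w-w'|$. The expectation changes by at most
$$Cd\,\mathbb E\vartheta+Kd\,\mathbb P(\vartheta>S-t')\le Cd\,\mathbb E\vartheta .$$
Therefore
$$F(t',w',y-z)\ge F(t,w,y)+(\kappa z-Cd)\,\mathbb E\vartheta . \tag{16}$$
For small $d$, take $z=Cd/\kappa$ and let $y\uparrow b(t,w)$. This gives $b(t',w')\ge b(t,w)-Cd$. By symmetry, $b$ is Lipschitz.

*Step 3: quadratic growth.* Restrict the starting point to a smaller disc. There is $h_0>0$ such that $(t+s,W_s)\in\mathcal N$ for $s\le h_0$. Let $y<b(t,w)$, and stop the process $b(t+s,W_s)-Y_s$ at $\vartheta\wedge h_0$.

The stopped value has mean at least $b(t,w)-y-C\,\mathbb E\vartheta$. It is zero if $\vartheta\le h_0$ and at most $1$ otherwise, so its mean is also at most $\mathbb E\vartheta/h_0$. Hence $\mathbb E\vartheta\ge\kappa(b-y)$.

Apply (16) with $d=0$ and $y=b-z$. This gives $F(t,w,b-2z)\ge\kappa z^2$ for small $z$. By monotonicity, $F\ge\kappa(b-y)^2$ for all $y\in[y_-,b]$.

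*Step 4: the sign of $f$.* Start at a boundary point $(t,w,b)$ over the smaller disc. The supermartingale property gives
$$0\ge\mathbb E\int_0^hf(t+s,X_s)\,ds+\mathbb EF(t+h,X_h).$$
As $h\downarrow0$, the variable $(Y_h-b(t+h,W_h))/\sqrt h$ converges in law to a centered normal variable of variance $\sigma_1^2b(1-b)\ge\kappa$. Divide by $h$ and use Step 3 and Fatou's lemma. This gives $f(t,w,b)\le-\kappa$. By (13), the same bound holds above the graph. Thus (R1) holds on the smaller disc. □

### 5.2 Parameters of the Hii River study

The computations in [1] use $S=60$, $T=70$, $R_1=R_2=0.01$, $c=0.2$ and $U=0.2$. The habitats have the same $D$ and $\sigma$, and the growth rates are $0.048$ and $0.051$, in either order. The initial density is a Gaussian restricted to a rectangle, so (A2) holds.

For the target range $(0.3\bar W,0.7\bar W)$ used there, Proposition 1 applies because $0.2<e^{-0.1}$. The gap tends to zero, but no faster than $1/\log J$.

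For the biomass utility and $(r_1,r_2)=(0.048,0.051)$, the right side of (12) is $0.3e^{-0.1}>0.27$. Proposition 2 applies, and the gap has exact order $1/\sqrt{\log J}$.

These statements are asymptotic. They do not estimate the gap at $J=6$.

## 6. Conclusion

In the transport model of [1], the timing of interventions can replace observation of the latent variable. With exact weighing, memoryless controls that select one weight interval at a time approach the value available to a manager who follows every fish continuously.

This replacement is expensive. Under the assumptions of Theorem 2, coming within $\varepsilon$ of that value takes $\exp(\Theta(\varepsilon^{-2}))$ opportunities. If weights are recorded in classes, their width must be at most $\exp(-\kappa\varepsilon^{-2})$. In that setting, optimal values over controls that are constant on a weight grid converge only logarithmically as the grid and the schedule are refined.

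The exact order for the indicator utility remains open. Models with a fixed cost per opportunity, or with Brownian noise in the weight itself, are not covered here.
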